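# Ordinal Patterns of a Fixed Order Determine the Gaussian Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Change-point detection by ordinal patterns is consistent whenever the pattern distributions before and after the change differ. We ask whether an order chosen in advance can guarantee this difference for every change in the step distribution of a random walk, apart from a rescaling. For the centered Gaussian walk it can. We give an explicit linear combination of pattern probabilities of order 50 which is non-negative for all random walks and vanishes only for centered Gaussian steps. The competing step density needs no moments, symmetry or smoothness. Likewise, order $2L+1$ determines every symmetric density with a rational characteristic function of degree $L$. For the Laplace distribution the least sufficient order is exactly 5, while for a generic density no finite order is sufficient.

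## 1 INTRODUCTION

Ordinal patterns record the order relations among consecutive values of a time series, so they do not depend on how the measuring device is calibrated. Sinn, Ghodsi and Keller (2012) locate change-points by applying Maximum Mean Discrepancy (MMD) to the distributions of patterns of a fixed order $d$. Their consistency theorem assumes that the change alters this distribution. They observe that a larger $d$ reveals more changes, but requires more data.

In this paper, we ask whether there are regimes for which a finite order already reveals every change that any order could reveal. We study random walks, whose patterns depend on the shape of the step distribution but not on its scale. A count of dimensions suggests a negative answer, since finitely many probabilities would have to single out one density among all others. The count is right for generic densities. We show that it is wrong for the centered Gaussian density, and also for a dense family of symmetric densities. Consequently, a detector which monitors one number per time window locates every change from a centered Gaussian walk to a walk of any other shape.

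Earlier work on these patterns goes in the direct direction, from steps to probabilities. Bandt and Shiha (2007) compute short patterns of the Gaussian walk, and Denoncourt (2019) computes all patterns of the Laplace and uniform walks. Mateos Roig et al. (2026) use patterns of order 3 to recognize non-Gaussian steps. We will see that orders 3 and 4 miss some non-Gaussian densities entirely.

Section 2 sets up the problem and constructs non-negative combinations of pattern probabilities. Section 3 proves the main results and discusses related work. Section 4 exhibits changes that go undetected, and Section 5 concludes.

## 2 OUTLINE OF THE APPROACH

Let $(X_t)_{t\in\mathbb Z}$ be a real process with increments $Y_t=X_t-X_{t-1}$. Our model of a change-point is the following:

(RW) The $Y_t$ are independent, with Lebesgue density $f$ for $t\le0$ and $\tilde f$ for $t\ge1$.

This implies the non-degeneracy and ergodicity assumptions (A1) and (A2) of Sinn et al. (2012). Our approach is to find identities which the walk with density $f$ satisfies, to express the mean square error in each identity through pattern probabilities, and to show that the identities have no other solutions.

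### 2.1 ORDINAL PATTERNS OF RANDOM WALKS

When a single density $f$ is considered, $Y,Y_1,Y_2,\dots$ denote independent variables with this density. We put $S_0=0$ and $S_j=Y_1+\dots+Y_j$. The *ordinal pattern distribution of order $d$*, written $\mathbf p_d(f)$, lists the probabilities of the $(d+1)!$ orderings of $S_0,\dots,S_d$. It determines the distributions of all lower orders.

We say that $f$ is *determined at order $d$* if every density $\tilde f$ with $\mathbf p_d(\tilde f)=\mathbf p_d(f)$ is a *rescaling* of $f$, that is, $\tilde f(x)=cf(cx)$ almost everywhere for some $c>0$. A *contrast of order $d$* is a linear combination of the entries of $\mathbf p_d(f)$ with fixed coefficients.

### 2.2 NON-NEGATIVE CONTRASTS

A *level function of length $N$* is a function $R(x)$ which is a linear combination, with fixed coefficients, of the probabilities of the strict orderings of $x,S_0,\dots,S_N$.

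**Lemma 1** *If $R$ is a level function of length $N$ and $r\ge1$, then $\mathbb E[R(-S_r)^2]$ is a contrast of order $2N+r$.*

*Proof.* Take a walk $X_{-N},\dots,X_{r+N}$ with step density $f$, and put
$$\xi=X_0-X_r,\qquad S_i^+=X_{r+i}-X_r,\qquad S_i^-=X_0-X_{-i}\qquad(0\le i\le N).$$
Then $\xi$, $S^+$ and $S^-$ are independent, $S^\pm$ are copies of $S$, and $\xi$ is distributed as $-S_r$. Moreover,
$$S_i^+-\xi=X_{r+i}-X_0,\qquad S_i^--\xi=X_r-X_{-i}.$$
Hence the pattern of $X_{-N},\dots,X_{r+N}$ determines the orderings of both $(\xi,S^+)$ and $(\xi,S^-)$. Given $\xi$, these orderings are independent. So each term in the expansion of $\mathbb E[R(\xi)^2]$ is a fixed multiple of the probability of a union of patterns. □

**Lemma 2** *The contrast of order 3*
$$\Delta_0=\tfrac13-2\,\mathbb P(S_0<S_1>S_2)+2\,\mathbb P(S_0<S_2<S_1<S_3)+2\,\mathbb P(S_0>S_2>S_1>S_3)$$
*is non-negative, and vanishes if and only if $f$ is even.*

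*Proof.* For $x\ge0$ let $F(x)=\mathbb P(Y>x)$ and $G(x)=\mathbb P(Y<-x)$, and put $p=F(0)$, $q=G(0)$. The three probabilities in $\Delta_0$ are $pq$, $\alpha=\int F^2|dG|$ and $\beta=\int G^2|dF|$. Integration by parts gives $2\int FG\,|dF|=p^2q-\alpha$ and $2\int FG\,|dG|=pq^2-\beta$. Therefore
$$\int(F-G)^2\,(|dF|+|dG|)=\tfrac13(p^3+q^3)-pq+2\alpha+2\beta=\Delta_0 .$$
So $\Delta_0\ge0$, with equality if $F=G$. Conversely, $(F-G)^3$ vanishes at infinity and has total variation at most $3\Delta_0$. □

## 3 RANDOM WALKS DETERMINED AT A FINITE ORDER

### 3.1 GAUSSIAN STEPS

Consider the six level functions
$$\begin{aligned}
R_a(x)&=\mathbb P(0<S_a<S_{2a}<x)-2\,\mathbb P(0<S_{4a}<S_{2a}<x),\qquad a=1,2,3,6,\\
R_*(x)&=\mathbb P(0<S_1<S_2<S_3<x)-6\,\mathbb P(0<S_9<S_{11}<S_3<x),\\
R_{**}(x)&=\mathbb P(0<S_2<S_6<x)-\mathbb P(0<S_9<S_6<x)-\mathbb P(0<S_{18}<S_6<x).
\end{aligned}$$
Their lengths are at most 24. Summing over these six functions, we obtain from Lemma 1 a contrast of order 50:
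$$\Delta(f):=\Delta_0+\sum_R\mathbb E[R(-S_2)^2].$$

**Theorem 1** *For every density $f$ we have $\Delta(f)\ge0$, with equality if and only if $f$ is a centered Gaussian density. In particular, centered Gaussian densities are determined at order 50.*

*Proof.* Non-negativity is clear, and by Lemma 2 we need only consider even $f$. Let $\varphi$ be its characteristic function, which is real, and let $f_j$ be the density of $S_j$. For $x>0$ define
$$\mathcal C(a_1,\dots,a_r)=\int\limits_{y_i>0,\ \sum y_i<x}\prod_i f_{a_i}(y_i)\,dy,\qquad
\mathcal I(a_1,\dots,a_r)=\int\limits_{x>y_1>\dots>y_r>0}\prod_i f_{a_i}(y_i)\,dy .$$
Since $f$ is even, the variables $S_a$, $S_a-S_{a+b}$ and $S_{a+b+c}-S_{a+b}$ are independent with densities $f_a,f_b,f_c$. Thus
$$\mathcal I(a,b)=\mathbb P(0<S_{a+b}<S_a<x),\qquad \mathcal I(a,b,c)=\mathbb P(0<S_{a+b}<S_{a+b+c}<S_a<x).$$
The six level functions therefore vanish at $x$ exactly when
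$$\mathcal C(a,a)=2\,\mathcal I(2a,2a),\qquad a=1,2,3,6,\tag{1}$$
$$\mathcal C(1,1,1)=6\,\mathcal I(3,6,2),\tag{2}$$
$$\mathcal C(2,4)=\mathcal I(6,3)+\mathcal I(6,12).\tag{3}$$

*Step 1: Gaussian steps satisfy (1)–(3).* We may assume unit variance. Let $Z,Z'$ be independent centered Gaussians with variances $a,b$, and let $n=a+b$. Then $U=Z+Z'$ and $V=Z-aU/n$ are independent, with variances $n$ and $ab/n$. Up to a null set, the event $\{Z>0,Z'>0\}$ is the disjoint union of $\{U>nV/b>0\}$ and $\{U>-nV/a>0\}$. Hence
$$\mathcal C(a,b)=\mathcal I(n,na/b)+\mathcal I(n,nb/a),$$
which gives (1) and (3).

For (2), use Helmert's variables
$$U=Y_1+Y_2+Y_3,\qquad V=Y_2+Y_3-2Y_1,\qquad W=Y_3-Y_2.$$
They are independent with variances $3,6,2$, and $U>V>W>0$ is equivalent to $0<Y_1<Y_2<Y_3$. Summing over the six orderings of the $Y_i$ gives (2). Thus $\Delta(f)=0$.

From now on suppose that $\Delta(f)=0$. The density $f_2$ dominates $\min(f,1)*\min(f,1)$, which is continuous and positive at 0. The level functions are continuous, so (1)–(3) hold for all sufficiently small $x>0$.

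*Step 2: $\varphi^2$ is integrable.* Put $H_j(x)=\int_0^xf_j$. Equation (1) with $a=2$ reads
$$\mathcal C(2,2)(x)=H_4(x)^2.\tag{4}$$
Since $\mathcal C(2,2)(2x)\ge H_2(x)^2$, we have $\mathbb P(|S_2|<x)\le\mathbb P(|S_4|<2x)$ for small $x$. It follows that
$$\mathbb E\,(1-|S_2|/x)^+\le2\,\mathbb E\,(1-|S_4|/(4x))^+.$$
Let $K(t)=(\sin(t/2)/(t/2))^2$ and $A_j(x)=\int\varphi(\theta)^jK(x\theta)\,d\theta$, which is finite. By Fourier inversion, $\mathbb E(1-|S_j|/x)^+=xA_j(x)/(2\pi)$. Choose $T$ with $\varphi^2\le1/16$ outside $[-T,T]$, using the Riemann–Lebesgue lemma. As $K(4t)\le K(t)$, we get
$$A_2(x)\le8A_4(4x)\le8A_4(x)\le16T+\tfrac12A_2(x).$$
So $A_2(x)\le32T$, and Fatou's lemma gives $\int\varphi^2\le32T$.

*Step 3: all $f_j$ are smooth.* Suppose, for some $k\ge0$, that $\int\theta^{2k}\varphi^2<\infty$ but $\int\theta^{2k+2}\varphi^2=\infty$. For $j=2,4$ define the increasing functions
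$$M_j(x)=\int\varphi(\theta)^j\min\{|\theta x|^{2k},|\theta x|^{2k+2}\}\,d\theta .$$
As $x\downarrow0$,
$$M_2(x)=o(x^{2k}),\qquad M_2(x)/x^{2k+2}\to\infty,\qquad M_4(x)=o(M_2(x)).\tag{5}$$
The first two statements follow from dominated and monotone convergence. The third follows from the second and the bound $M_4\le C_Tx^{2k+2}+M_2\sup_{|\theta|>T}\varphi^2$, valid for every $T$.

Let
$$\rho_k(t)=(-1)^{k+1}\Big(\cos t-\sum_{i=0}^k\frac{(-1)^it^{2i}}{(2i)!}\Big).$$
Then $\rho_0\ge0$, $\rho_{k+1}''=\rho_k$ and $\rho_{k+1}(0)=\rho_{k+1}'(0)=0$, so $\rho_{k+1}(t)>0$ for $t\ne0$. Considering small and large $t$, we find
$$0\le\rho_k(t)\le C\min\{t^{2k},t^{2k+2}\},\qquad \rho_{k+1}(t)\asymp\min\{t^{2k+2},t^{2k+4}\},$$
where $\asymp$ means that the ratio lies between positive constants. For $j=2,4$, Fourier inversion gives $f_j=q_j+(-1)^{k+1}r_j$. Here $q_j$ is an even polynomial with $q_j(0)>0$, and
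$$r_j(x)=\frac1{2\pi}\int\varphi(\theta)^j\rho_k(\theta x)\,d\theta=O(M_j(x)).$$
Substitute these expressions into (4). By (5), the right side is an even polynomial plus $o(x^2M_2)$. The left side is an even polynomial plus
$$2(-1)^{k+1}q_2(0)\int_0^x(x-y)\,r_2(y)\,dy+o(x^2M_2).$$
Furthermore,
$$\int_0^x(x-y)\,r_2(y)\,dy=\frac1{2\pi}\int\varphi(\theta)^2\,\theta^{-2}\rho_{k+1}(\theta x)\,d\theta\asymp x^2M_2(x).$$
Hence some even polynomial $Q$ satisfies $|Q(x)|\asymp x^2M_2(x)$ as $x\downarrow0$. By (5), $Q$ is $o(x^{2k+2})$ but not $O(x^{2k+4})$. This is impossible for an even polynomial.

By induction from Step 2, all moments of $\varphi^2$ are finite. By the Cauchy–Schwarz inequality, so are all moments of $|\varphi|$. Therefore every $f_j$ has an infinitely differentiable version.

*Step 4: the Taylor coefficients at 0 are Gaussian.* Let $j$ range over $\{1,2,3,4,6,12\}$ and put $c_j=f_j(0)\ge0$. We know that $c_2>0$. The leading terms of (1) and (2) give $c_a^2=2c_{2a}^2$ and $c_1^3=6c_3c_6c_2$. Hence $c_j=c_1/\sqrt j>0$.

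Put $b=-f_2''(0)/c_2$, which is positive because $f_2''(0)=-\frac1{2\pi}\int\theta^2\varphi^2$. Let $\gamma_j(x)=c_je^{-bx^2/j}$. Up to one common factor, the $\gamma_j$ are the densities of a Gaussian walk. Equations (1)–(3) are homogeneous, so the $\gamma_j$ satisfy them by Step 1.

Suppose that some $f_j-\gamma_j$ has a non-zero Taylor coefficient at 0, and let $s$ be the least exponent at which this happens. Then $s\ge2$ is even, and
$$f_j(x)-\gamma_j(x)=c_j\varepsilon_jx^s+O(x^{s+1}),$$
where not all $\varepsilon_j$ vanish. The integral of $y_i^s$ over the domain of $\mathcal C$ is $s!\,x^{s+r}/(s+r)!$. Over the domain of $\mathcal I$, it is $\binom{s+r-i}{s}$ times this quantity. Subtract the equations for $\gamma_j$ from those for $f_j$ and compare the coefficients of $x^{s+r}$. This gives
$$\begin{aligned}
2\varepsilon_a&=(s+2)\,\varepsilon_{2a},\qquad a=1,2,3,6,\\
3\varepsilon_1&=\tfrac12(s+1)(s+2)\,\varepsilon_3+(s+1)\,\varepsilon_6+\varepsilon_2,\\
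\varepsilon_2+\varepsilon_4&=(s+1)\,\varepsilon_6+\tfrac23\varepsilon_3+\tfrac13\varepsilon_{12}.
\end{aligned}$$
In the last line we used $c_6c_3=\frac23c_2c_4$ and $c_6c_{12}=\frac13c_2c_4$.

Write $u=(s+2)/2$. The first line gives $\varepsilon_1=u\varepsilon_2=u^2\varepsilon_4$ and $\varepsilon_3=u\varepsilon_6=u^2\varepsilon_{12}$. The other two become
$$(3u-1)\,\varepsilon_4=(2u-1)(u^2+1)\,\varepsilon_{12},\qquad 3(u+1)\,\varepsilon_4=(8u^2-3u+1)\,\varepsilon_{12}.\tag{6}$$
The determinant of this system is, up to sign,
$$6u^4-21u^3+20u^2-3u-2=(u-1)(u-2)(6u^2-3u-1).$$
If $s\ge4$, then $u\ge3$ and the determinant is non-zero, so all $\varepsilon_j$ vanish. If $s=2$, then $\varepsilon_2=0$ by the choice of $b$. So $\varepsilon_4=0$, then $\varepsilon_{12}=0$ by (6), and again all $\varepsilon_j$ vanish. Both cases are contradictions.

*Step 5: conclusion.* All derivatives of $f_2$ and $\gamma_2$ agree at 0. Thus the finite positive measure $\varphi(\theta)^2d\theta$ has the moments of a multiple of a centered Gaussian distribution. Gaussian distributions are determined by their moments, so $\varphi(\theta)^2=e^{-\theta^2/(2b)}$. As $\varphi$ is continuous and $\varphi(0)=1$, we obtain $\varphi(\theta)=e^{-\theta^2/(4b)}$. □

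### 3.2 DETECTING CHANGE-POINTS

The estimator of Sinn et al. (2012) uses $m+n$ blocks of length $w$, with the change after block $m$. It computes an empirical pattern distribution for each block and returns the split $(m',n')$ with the largest MMD, for a Gaussian radial basis kernel $k$.

**Corollary 1** *Assume (RW), where $f$ is centered Gaussian and $\tilde f$ is not. With patterns of order 50, the estimator almost surely equals $(m,n)$ for all large $w$. This remains true if each empirical distribution is replaced by its value of $\Delta$. It also remains true if the observations pass through strictly increasing calibrations which switch $o(w)$ times in $[-w,w]$.*

*Proof.* By Theorem 1 of Sinn et al. (2012), the block distributions converge almost surely to $\mathbf p_{50}(f)$ before the change and to $\mathbf p_{50}(\tilde f)$ after it, also under such calibrations. By our Theorem 1, the two limits $z_-,z_+$ of either block statistic are distinct. As in their Theorem 2, the MMD converges to $\min\{m/m',n/n'\}\sqrt{2-2k(z_-,z_+)}$. This has its unique maximum at $(m,n)$. □

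**Remark 1.** There is no need to estimate $51!$ probabilities. By the proof of Lemma 1, $\Delta$ is a constant plus a combination of the probabilities of 32 events, each involving at most eight observations. Its empirical version can be computed in linear time.

**Remark 2.** Independence of the steps after the change cannot simply be dropped. Divide independent standard Gaussian increments into blocks of length $d+1$, condition each block on having a positive product, and shift the blocks uniformly at random. The result is stationary, ergodic and non-degenerate, and any $d$ consecutive increments are still independent standard Gaussians.

### 3.3 STEPS WITH A RATIONAL CHARACTERISTIC FUNCTION

Suppose $f$ has mass on both half-lines and a rational characteristic function whose denominator, in lowest terms, has degree $L$. We then call $f$ *rational of degree $L$*. On each half-line, such an $f$ is a combination of functions $x^ke^{-\lambda|x|}$ with $\operatorname{Re}\lambda>0$. The functions $f(x+b)\mathbf 1\{x>0\}$ and $f(x-b)\mathbf 1\{x<0\}$, $b\ge0$, span a space $V$ of dimension $L$.

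The Laplace density $\frac12e^{-|x|}$ has degree 2. The rational densities include all two-sided finite mixtures of Erlang densities, so the even ones are $L^1$-dense among even densities.

**Theorem 2** *Let $f$ be rational of degree $L$, and let $\mathbf p_{2L+1}(\tilde f)=\mathbf p_{2L+1}(f)$. If $f$ is even, or if $\tilde f$ has support $\mathbb R$, then $\tilde f$ is a rescaling of $f$.*

*Proof.* Let $f_\pm$ be the conditional densities of $Y$ given $\pm Y>0$. For $u\in L^1(\mathbb R)$ define
$$\Pi_\pm u=u\,\mathbf 1\{\pm x>0\},\qquad Pu=(\Pi_-u)*f_++(\Pi_+u)*f_- .$$
Thus $P$ describes a walk which always steps towards the origin. For a word $\sigma=\sigma_1\dots\sigma_\ell$ of signs, let
$$u_\sigma=\Pi_{\sigma_\ell}P\cdots\Pi_{\sigma_2}Pf_{\sigma_1}.$$
Let $E_\sigma$ be the event that $S_i$ has sign $\sigma_i$ for $i\le\ell$ and $Y_{i+1}$ has sign $-\sigma_i$ for $i<\ell$. Then
$$\mathbb P(E_\sigma,\ S_\ell<x)=b_\sigma\int_{-\infty}^xu_\sigma,\tag{7}$$
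where $b_\sigma>0$ is a monomial in $\mathbb P(Y>0)$ and $\mathbb P(Y<0)$. A tilde will mark the corresponding objects for $\tilde f$. Note that $\tilde b_\sigma=b_\sigma$.

*Step 1: linear relations transfer.* Let $W_\ell$ be the span of the $u_\sigma$ with $|\sigma|\le\ell$. Convolution forms mixtures of translates, so $P$ and $\Pi_\pm$ preserve $V$, and $W_\ell\subseteq V$. Also $\dim W_1=2$ and
$$W_{\ell+1}=W_\ell+\Pi_+PW_\ell+\Pi_-PW_\ell.$$
Hence $W_{N-1}=W_N=:W$ for $N=L$. If $f$ is even, reflection shows that every $\dim W_\ell$ is even, and we take $N=L/2+1$ instead.

We claim that $\sum_{|\sigma|\le N}a_\sigma u_\sigma=0$ implies $\sum a_\sigma\tilde u_\sigma=0$. Put $\tilde R(x)=\int_{-\infty}^x\sum a_\sigma\tilde u_\sigma$. By (7), this continuous function is, for $x\neq0$, a level function of length $N$ whose counterpart for $f$ is zero. By Lemma 1, $\tilde R$ vanishes on the support of $-\tilde S_r$ whenever $2N+r\le2L+1$. If $\tilde f$ has support $\mathbb R$, then $r=1$ proves the claim.

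If $f$ is even, then so is $\tilde f$, by Lemma 2. For $L\ge4$ we have $3N\le2L+1$, so $\tilde R$ vanishes on the union of the supports of $\tilde S_1,\dots,\tilde S_N$. By (7) it is locally constant outside this closed set, so it vanishes everywhere.

For even $f$ with $L=2$, the relations are generated by $u_{\sigma_1\sigma_2}=\frac12f_{\sigma_2}$. For $\tilde f$, each of these is equivalent to the vanishing of
$$\mathbb P(A-B>x)-\tfrac12\mathbb P(A>x),\qquad x>0,$$
where $A,B$ are independent copies of $|\tilde Y|$. This function vanishes on the support of $A$, by the case $r=1$. It also vanishes at 0 and at infinity, and is monotone on each gap of that support. The claim follows.

Thus $u_\sigma\mapsto\tilde u_\sigma$, $|\sigma|\le N$, defines a linear map $\Lambda:W\to L^1$. It commutes with $\Pi_\pm$, and it preserves integrals by (7). Checking on words of length at most $N-1$ shows that $\Lambda P=\tilde P\Lambda$.

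*Step 2: invariant densities.* Define
$$Ju(x)=\mathbf 1\{x>0\}\int_{\mathbb R} u-\int_{-\infty}^xu .$$
We show that every probability density $\pi$ with $P\pi=\pi$ satisfies $\Pi_\pm\pi=\pm cJf_\pm$ for some $c>0$. The argument does not use rationality, so it also applies to $\tilde P$.

Let $U_\pm=\sum_{n\ge0}f_\pm^{*n}$ be the renewal measures, with $f_\pm^{*0}=\delta_0$. Their masses on unit intervals are uniformly bounded. The function $h=(\Pi_+\pi)*U_++(\Pi_-\pi)*U_-$ satisfies
$$(\delta_0-f_-)*(\delta_0-f_+)*h=\pi-P\pi=0 .$$
By the theorem of Choquet and Deny (1960), a bounded continuous function on $\mathbb R$ which is fixed by convolution with a probability density is constant. For continuous $\eta$ with compact support, $h*\eta$ is bounded and continuous. So $(\delta_0-f_+)*h*\eta$ equals a constant $v$. Then $(\delta_0-f_+^{*n})*h*\eta=nv$ is bounded in $n$, which forces $v=0$. The same theorem now shows that $h*\eta$ is constant. As $\eta$ was arbitrary, $h$ equals a constant $c$ almost everywhere. Restricting $h$ to each half-line and convolving with $\delta_0-f_\pm$ gives the assertion.

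Since $W$ is finite-dimensional, the averages $\frac1n\sum_{i<n}P^if_+$ have a limit point $\pi\in W$, which is a $P$-invariant probability density. Then $\Lambda\pi$ is a limit of the corresponding averages for $\tilde P$, so it is a $\tilde P$-invariant probability density. Consequently, for one constant $\kappa>0$,
$$Jf_\pm\in W\qquad\text{and}\qquad\Lambda Jf_\pm=\kappa J\tilde f_\pm.\tag{8}$$

*Step 3: moments.* The operator $J$ commutes with $\Pi_\pm$, and $J(u*v)=(Ju)*v+(\int u)Jv$. Hence
$$JPu=PJu+\Big(\int\Pi_-u\Big)Jf_++\Big(\int\Pi_+u\Big)Jf_-,$$
and likewise for $\tilde P$. Consider the set of $u\in W$ with $Ju\in W$ and $\Lambda Ju=\kappa J\Lambda u$. By (8) and these identities, it is a subspace which contains $f_\pm$ and is preserved by $\Pi_\pm$ and $P$. It therefore equals $W$.

It follows that $\Lambda J^kf_\pm=\kappa^kJ^k\tilde f_\pm$ for all $k$. By Tonelli's theorem, $\int J^kf_\pm=\int x^kf_\pm/k!$, and likewise for $\tilde f_\pm$. Since $\Lambda$ preserves integrals and $\mathbb P(Y>0)=\mathbb P(\tilde Y>0)$, the variables $Y$ and $\kappa\tilde Y$ have the same moments. As $Y$ has exponential tails, they have the same distribution. □

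### 3.4 RELATED WORK

We know of no earlier result showing that a step density is determined at a finite order. Elizalde and Martinez (2015) characterize the patterns that are equally likely for all walks. DeFord and Moore (2017) and Bandt (2020) use random walks as ordinal null models. Bandt and Shiha (2007) recover a stationary ergodic process from its marginal distribution and its patterns of all orders. Kwaśnicki (2020) recovers a walk from the distributions of $\max(S_n,0)$ for all $n$. The last two results use infinitely many data, including numerical values.

Writing an integrated square as a rank statistic goes back to Hoeffding (1948). The same idea underlies the finite forcibility of graph limits (Lovász and Szegedy, 2011) and permutation limits (Král' and Pikhurko, 2013; Glebov et al., 2015). There, arbitrarily many independent points can be attached to a configuration. Lemma 1 adapts the idea to a path, which has only two ends.

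Identity (1) is a weak consequence of the independence of sum and difference that characterizes Gaussian variables in the Kac–Bernstein theorem. The Laplace case of Theorem 2 reduces to the characterization of the exponential density by $|A-B|\overset{d}{=}A$, due to Puri and Rubin (1970). The invariant density in Step 2 of that proof is known from Borovkov (1980). Vysotsky (2024) treats it in greater generality, also by convolving with renewal measures.

## 4 UNDETECTED CHANGES

### 4.1 GENERIC STEP DENSITIES

**Theorem 3** *In the space of all densities with the $L^1$ metric, and also in the space of even densities, those determined at some finite order form a meagre set.*

*Proof.* Fix $d$ and let $\Phi(f)=(\mathbf p_d(f),\int e^{-|x|}f)$. This is a continuous polynomial map on $L^1$, and its last coordinate is strictly monotone under rescaling. Let $T_f$ consist of the functions $fh$ with $h$ bounded and $\int fh=0$, where $h$ is even in the second case. Let $\varrho(f)$ be the rank of the derivative $D\Phi(f)$ on $T_f$.

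The function $\varrho$ is bounded and integer-valued. It is lower semicontinuous, because $g\,(h-\int gh)\to fh$ as $g\to f$. So every non-empty open set contains a non-empty open set $O$ on which $\varrho$ is constant.

For $f\in O$, choose a subspace $E\subset T_f$ of dimension $\varrho(f)+1$ on which $D\Phi(f)$ has rank $\varrho(f)$. For small $v\in E$ we have $f+v\in O$ and $T_{f+v}=T_f$. Hence $v\mapsto\Phi(f+v)$ has constant rank $\varrho(f)$ near 0. The constant rank theorem gives $v\neq0$ with $\Phi(f+v)=\Phi(f)$, and $f+v$ is not a rescaling of $f$. Thus the densities determined at order $d$ are nowhere dense. □

### 4.2 PATTERNS OF LOW ORDER

**Theorem 4** *Neither the centered Gaussian density nor the Laplace density is determined at order 4. Hence the least order which determines the Laplace density is 5.*

*Proof.* For even $f$, let $A,B,C,D$ be the absolute values of $Y_1,\dots,Y_4$. They are independent of the signs, which are uniform. Put
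$$t_1=\mathbb P(A>B+C),\qquad t_2=\mathbb P(A>B+C+D),\qquad t_3=\mathbb P(\min(A,D)>B+C),$$
$$t_4=\mathbb P(A>B+C,\ D>C),\qquad t_5=\mathbb P(A<B<C<D,\ A+D>B+C).$$
We first show that $t_1,\dots,t_5$ determine $\mathbf p_4(f)$. Call an event *balanced* if it depends only on the ordering of $A,B,C,D$ and on comparisons of the sum of two of them with the sum of the other two. By exchangeability, $t_5$ determines its probability. Up to time reversal and reflection, there are five non-constant sign vectors.

* For $+++-$, the pattern is given by the position of $D$ among $C$, $B+C$, $A+B+C$. This involves $t_1,t_2$.
* For $++--$, we may assume $B<C$. Two of the three patterns are $\{A+B<C\}$ and the balanced event $\{B<C,\ A+B>C+D\}$.
* For $++-+$, the pattern is given by the positions of $C$ and $C-D$ among $0,B,A+B$. Besides constants and $t_1,t_2$, this involves only $\mathbb P(C>A+B,\,C>D)=t_1-t_3/2$ and $\mathbb P(C>A+B,\,C>B+D)=2(t_1-t_4)$.
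* For $+--+$, the positions of $S_0$ and $S_4$ among $S_1,S_2,S_3$ come from comparing $A$ with $B,B+C$, and $D$ with $C,B+C$. This involves $t_1,t_3,t_4$. For either gap that can contain both points, the event that they lie there with $A+D<B+C$ is balanced.
* For $+-+-$, we may assume $B>C$. The positions come from comparing $A$ with $B-C,B$, and $D$ with $C$. This involves $t_1,t_4$. For either gap that can contain both points, the event that they lie there with $A+C>B+D$ is balanced.

Now perturb the density of $|Y|$ by a function $v$ with integral zero, supported in $(1,\infty)$ and bounded in absolute value by a multiple of that density. The derivative of $t_i$ is $\int\psi_iv$. Here $\psi_i(y)$ is the sum, over the variables in the event defining $t_i$, of its conditional probability given that this variable equals $y$.

Suppose $1,\psi_1,\dots,\psi_5$ are linearly independent on $(1,\infty)$. Then the derivative maps onto $\mathbb R^5$. The implicit function theorem, on a suitable six-dimensional space, gives a small $v\ne0$ which preserves all $t_i$. The new even density agrees with $f$ near 0, so it is not a rescaling. It remains to check the independence.

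For standard exponential $A,B,C,D$, integration gives
$$\psi_1=1-ye^{-y},\qquad\psi_2=1-\big(\tfrac14+y+\tfrac12y^2\big)e^{-y},\qquad\psi_3=\tfrac12+\big(\tfrac16-y\big)e^{-2y},$$
$$\psi_4=\tfrac34-\tfrac23e^{-y}+\tfrac34e^{-2y},\qquad\psi_5=\tfrac16+\big(\tfrac18-\tfrac14y\big)e^{-y}-\tfrac16e^{-3y}.$$
These functions and the constant 1 are linearly independent.

For standard Gaussian steps, the dominant terms of $\psi_i(\infty)-\psi_i(y)$ as $y\to\infty$ are, in order,
$$\mathbb P(B+C>y),\qquad\mathbb P(B+C+D>y),\qquad2\,\mathbb P(D>B+C>y),$$
$$\mathbb P(B+C>y,\ D>C),\qquad\mathbb P(A<B<C,\ B+C>y+A).$$
Minimizing the Euclidean norm over each region shows that these equal $e^{-(\lambda+o(1))y^2}$, with $\lambda=\frac14,\frac16,\frac34,\frac13,\frac14$. The omitted terms are $O(e^{-y^2/2})$, and $O(e^{-y^2})$ for $i=3$. The fifth quantity is negligible against the first, by dominated convergence over $A$. The five differences thus decay at pairwise different rates, which proves independence.

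The last statement now follows from Theorem 2 with $L=2$. □

## 5 CONCLUSIONS

Within the class of random walks, one ordinal contrast detects every departure from centered Gaussian steps, and a fixed order does the same for each symmetric rational density. For these regimes, the assumption that a change alters the pattern distribution holds automatically unless the change is a rescaling. Among symmetric densities, this property is dense but meagre.

The least sufficient order for the Gaussian walk lies between 5 and 50, and we have not determined it. We also leave open the Gaussian walk with non-zero drift. Our results concern identifiability and consistency, and make no claim about the power of $\Delta$ in samples of practical size.
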